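\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\TT}{\mathcal{T}}

\begin{document}
\title{One Threshold Is Always Cheap: A Short Proof of the Approximation Ratio for Dynamic Influence Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A topic in an Online Social Network (OSN) travels faster once it is trending, and a marketer who anticipates this needs fewer seeds. Pan, Kuhnle, Li and Thai formalized the task as the Threshold Activation Problem under Dynamic Influence Propagation (TAP-DIP). Their main theorem gives the algorithm FAST an approximation ratio of $2\log|V|$, with a constant relative shortfall $\epsilon$ allowed in the thresholds. In this paper, we derive the theorem from two short lemmas, using no outside result but the Chernoff bound. The proof rests on one observation: whichever speed-up time is tried, an optimal seed set meets at least one of the two thresholds. It needs neither Lipschitz continuity nor a martingale analysis of the sample size. It also gives the ratio $2\lceil\ln(6/\epsilon)\rceil$, which is at most $2\ln|V|$ as soon as $|V|\ge17/\epsilon$, and it shows that binary search can replace Lipschitz optimization.
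\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{iral} marketing relies on a few seed users to carry a message through an OSN. The classical models \cite{kempe} fix the speed of this process in advance. Pan et al.\ \cite{pan} found in Twitter data that topics accelerate when they become trending, and introduced the Dynamic Influence Propagation (DIP) model to describe the effect. Their problem, TAP-DIP, has two thresholds: one starts the speed-up, and the other must be reached by a deadline. Their algorithm FAST searches over the speed-up time and calls a sampling routine, MMinSeed, for each threshold. The main theorem \cite[Theorem~4]{pan} is that FAST has ratio $2\log|V|$.

The proof in \cite{pan} passes through five lemmas and three further theorems. One part compares two optimal-cost functions, shows that one of them is Lipschitz continuous, and analyzes its minimization. This part uses the monotonicity of exact optima, although FAST sees only approximations, which need not be monotone. The other part adapts the martingale analysis of \cite{tang} to compute a sufficient sample size, and then argues that the stopping rule reaches it.

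We avoid both parts by comparing everything with one optimal seed set $S^*$, which starts trending at some time $t^*$. If the speed-up is granted before $t^*$, then $S^*$ still meets the final threshold. If it is requested after $t^*$, then $S^*$ still triggers it. So one of the two subproblems is cheap on each side of $t^*$, and this alone keeps the search from stopping too early. For the sampling, we note that MMinSeed raises its budget only when its seeds cover many samples but a small fraction of them. The sample is then automatically large enough to estimate the spread of $S^*$.

This paper makes the following contributions.
\begin{itemize}
\item We prove the ratio of FAST from two elementary lemmas, working with the values that the algorithm actually computes. We keep its search rule, budget jumps and sample doubling. Its closing refinement is either dropped or accepted only when it helps.
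\item We obtain a ratio that does not depend on $|V|$, and we bound the shortfall in each threshold separately.
\item As by-products, we show that logarithmically many speed-up times suffice, and that two more seeds remove the shortfall when it is small enough.
\end{itemize}

\textbf{Related Work.}
The model, the algorithms and the idea of paying a factor of two to separate the thresholds are from \cite{pan}, which has the only proof of the theorem that we know. The greedy inequality goes back to Nemhauser et al.\ \cite{nwf}. Goyal et al.\ \cite{goyal} used it for bicriteria seed minimization and time minimization under static rates. Later work includes \cite{kuhnle} and \cite{zhang}, and we borrow from the latter the use of an extra seed to remove a shortfall.

Reverse Influence Sampling (RIS) is due to Borgs et al.\ \cite{borgs}. The closest precedent for our sampling lemma is the work of Han et al.\ \cite{han}, who combine RIS, greedy covering and concentration bounds for a static threshold. Chen \cite{chen} pointed out that bounds for a fixed sample size do not apply at a random one, and we follow his remedy of a union bound over the possible sizes. In our search lemma, two opposing costs are read at opposite ends of an interval, a device familiar from monotonic optimization \cite{tuy}. The binary search variant is in the spirit of dual approximation \cite{hs}.

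\textbf{Organization.}
Section~\ref{sc:model} fixes the model. Section~\ref{sc:fast} treats the search, and Section~\ref{sc:seed} treats the subroutine and proves the main theorem. Section~\ref{sc:eps}, which the proof does not need, examines the role of $\epsilon$. Section~\ref{sc:end} concludes. The two lemmas are proved in the appendix.

\section{Model and Problem Definition}\label{sc:model}
\subsection{The DIP Model}
Let $G=(V,E)$ be a directed graph with $n=|V|\ge2$. Independently, each edge $(u,v)$ is live with probability $p_{uv}$ and has a nonnegative delay drawn from a density $l_{uv}$. Let $d(S,v)$ be the least total delay of a live path from $S$ to $v$. It is $0$ for $v\in S$, and $\infty$ if there is no such path. At unit rate, the expected fraction of nodes influenced by time $x$ is
\[
\sigma_x(S)=\frac1n\sum_{v\in V}\Pr[d(S,v)\le x],
\]
which is nondecreasing in $x$ and in $S$.

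Let $T>0$ be the deadline. If all transmissions speed up by a factor $r>1$ at time $t\le T$, then by the deadline the influence has travelled the distance
\[
h(t)=t+r(T-t).
\]
The final spread is thus $\sigma_{h(t)}(S)$. Note that $h$ is decreasing.

We use the two conventions under which FAST is analyzed in \cite[Sections III-B and IV]{pan}. Trending is triggered by the \emph{expected} influence, and the possible speed-up times are at least $\Delta>0$ apart. We write $\TT\subset[0,T]$ for the set of these times, with $0,T\in\TT$ and $m=|\TT|$. A speed-up at $T$ has no effect, so $T$ also stands for a topic that never trends.

\subsection{The TAP-DIP Problem}
\begin{defn}[TAP-DIP]
Let $\phi,\eta\in(0,1]$. The trending time $t(S)$ is the first $t\in\TT$ with $\sigma_t(S)\ge\phi$, or $T$ if there is none. The set $S$ is \emph{feasible} if $\sigma_{h(t(S))}(S)\ge\eta$. The goal is a smallest feasible set.
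\end{defn}

We call $S$ \emph{$\epsilon$-feasible} if it is feasible for the thresholds $(1-\epsilon)\phi$ and $(1-\epsilon)\eta$. The guarantee in \cite[Theorems 3 and 4]{pan} is a $1-\epsilon$ fraction of the sum of the thresholds, for a constant $\epsilon$. Reaching that fraction of each threshold implies it.

\section{FAST: The Search over Speed-up Times}\label{sc:fast}
\subsection{Overview}
Fix an optimal set $S^*$, and let $t^*=t(S^*)$. The monotonicity of $\sigma$ and $h$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
\sigma_{h(t)}(S^*)&\ge\eta &&\text{for } t\le t^*,\\
\sigma_t(S^*)&\ge\phi &&\text{for } t^*\le t<T.
\end{aligned}
\end{equation}

To \emph{evaluate} a time $t$, FAST calls MMinSeed twice. One call returns a set $A_t$ aimed at $\sigma_t\ge\phi$, and the other a set $B_t$ aimed at $\sigma_{h(t)}\ge\eta$. No trigger is needed at $T$, so we put $A_T=\emptyset$. Write
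\[
s(t)=|A_t|,\quad a(t)=|B_t|,\quad H'(t)=s(t)+a(t).
\]
In this section MMinSeed is a black box. Suppose that it returns at most $J$ nodes whenever $S^*$ meets its target, where $J$ is an integer. By \eqref{eq:key}, the evaluated times then satisfy
\begin{equation}\label{eq:side}
a(t)\le J\ \text{ if } t\le t^*,\qquad s(t)\le J\ \text{ if } t\ge t^*.
\end{equation}
We need nothing else about $s$ and $a$.

\subsection{The FAST Algorithm}
A \emph{gap} is an interval $[t_1,t_2]$ between consecutive evaluated times that has a point of $\TT$ in its interior. FAST assigns to it the numbers
\begin{align*}
L&=\tfrac1\Delta\max\{s(t_1)-s(t_2),\ a(t_2)-a(t_1)\},\\
R&=\tfrac12\bigl(H'(t_1)+H'(t_2)-L(t_2-t_1)\bigr).
\end{align*}
Alg.~\ref{alg:fast} is the search of \cite[Alg.~1]{pan}, with the restriction to $\TT$ made explicit. The original ends with an attempt to shrink the answer, which we discuss after Theorem~\ref{thm:main}.

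\begin{algorithm}[ht]
\caption{FAST}\label{alg:fast}
\begin{algorithmic}[1]
\State Evaluate $0$ and $T$
\While{there is a gap}
  \State Take a gap $[t_1,t_2]$ with the least $R$
  \If{$L(t_2-t_1)<1$} \textbf{break}\EndIf
  \State $z\gets\frac{t_1+t_2}{2}+\frac{H'(t_1)-H'(t_2)}{2L}$
  \State Evaluate a point of $\TT\cap(t_1,t_2)$ nearest to $z$
\EndWhile
\State $\bar t\gets$ an evaluated time with the least $H'$
\State \Return $A_{\bar t}\cup B_{\bar t}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Alg.~\ref{alg:fast} evaluates at most $m$ times. If \eqref{eq:side} holds at all of them, then $H'(\bar t)\le2J$.
\end{lemma}

\textbf{A binary search variant.}
The same bound holds with at most $1+\log_2m$ evaluations. Start with all of $\TT$ as candidates and evaluate a median $t$. Keep the candidates after $t$ if $s(t)>a(t)$, and those before $t$ otherwise. Repeat until none is left. Suppose that every evaluated $t$ had $H'(t)>2J$. By \eqref{eq:side}, we would have $t\ne t^*$, with $a(t)\le J<s(t)$ for $t<t^*$ and $s(t)\le J<a(t)$ for $t>t^*$. Then $t^*$ would never be discarded, a contradiction.

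\section{MMinSeed: Meeting a Single Threshold}\label{sc:seed}
We now open the black box. Its input is a horizon $x$ and a threshold $\beta\in(0,1]$, and its target is $\sigma_x\ge\beta$.

\subsection{The RIS Framework}
A \emph{sample} is the set $W=\{u:d(\{u\},v)\le x\}$, for a uniformly random node $v$ and a fresh realization of the edges. It contains $v$, so it is nonempty. A set $S$ \emph{covers} $W$ if $S\cap W\neq\emptyset$, which has probability $\sigma_x(S)$. Among $N$ independent samples, the number $C(S)$ covered by a fixed $S$ is therefore binomial with mean $N\sigma_x(S)$.

The \emph{greedy order} lists $V$ by repeatedly taking an unlisted node that covers the most uncovered samples. Let $S_i$ consist of its first $i$ nodes, and let $c_i=C(S_i)$. Thus $c_0=0$ and $c_n=N$.

\subsection{The MMinSeed Algorithm}
Alg.~\ref{alg:seed} is MMinSeed for one threshold, with its subroutine Multi-IM written out in lines 3--5 \cite[Algs.~2 and 3]{pan}. It has a precision $\alpha\in(0,1/3)$ and a confidence parameter $\xi\in(0,1)$, and it may use any fixed integers
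\begin{equation}\label{eq:gamma}
\gamma_j\ge\alpha^{-2}\Bigl(\ln\tbinom nj+8\ln\tfrac1\xi\Bigr).
\end{equation}
The value used in \cite{pan}, for precision $\alpha$ and confidence parameter $\xi^8$, qualifies after rounding up: it is at least $2(1-1/e)\alpha^{-2}\ln\bigl(3\binom nj/\xi^8\bigr)$.

\begin{algorithm}[ht]
\caption{MMinSeed$(x,\beta)$}\label{alg:seed}
\begin{algorithmic}[1]
\State $j'\gets0$, $j\gets1$
\Loop
  \State Draw $N=\gamma_j$ fresh samples
  \While{$c_j<\gamma_j$}
    \State Draw $N$ more samples, and double $N$
  \EndWhile
  \State $\theta\gets(1-\alpha)\beta N$
  \If{$c_j\ge\theta$} \Return $S_j$\EndIf
  \State $g\gets(c_j-c_{j'})/(j-j')$
  \State $j'\gets j$, $j\gets j+\lceil(\theta-c_j)/g\rceil$
\EndLoop
\end{algorithmic}
\end{algorithm}

Three details of the transcription should be stated. The greedy order always refers to the current samples, including for $c_{j'}$; the original pseudocode leaves the update of the previous value open. Line 4 follows the prose of \cite{pan}, since the loop condition printed there is inverted. Finally, \cite{pan} caps the greedy objective at the threshold. For one threshold this only creates ties, which we break by the uncapped gain.

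\subsection{Theoretical Analysis}
\begin{lemma}\label{lem:seed}
Alg.~\ref{alg:seed} stops within $n$ rounds, and a round with budget $j$ draws fewer than $2n\gamma_j$ samples. For any fixed $K$ with $\sigma_x(K)\ge\beta$, with probability at least $1-2n^2\xi$ the output $S$ satisfies
\[
\sigma_x(S)\ge(1-3\alpha)\beta,\qquad |S|\le\lceil|K|\ln(2/\alpha)\rceil.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and run FAST with $\alpha=\epsilon/3$ and $\xi=\delta/(4mn^2)$. With probability at least $1-\delta$, it returns an $\epsilon$-feasible set of size at most
\[
2\lceil|S^*|\ln(6/\epsilon)\rceil .
\]
In particular, FAST has approximation ratio $2\ln|V|$ whenever $|V|\ge17/\epsilon$.
\end{theorem}
\begin{proof}
There are $2m-1$ possible calls to MMinSeed, each with its own randomness, and we may regard them all as run in advance. Apply Lemma~\ref{lem:seed} to each, with $K=S^*$ if $S^*$ meets the target and $K=V$ otherwise. All the conclusions hold except with probability $(2m-1)2n^2\xi<\delta$.

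By \eqref{eq:key} and $s(T)=0$, condition \eqref{eq:side} then holds with $J=\lceil|S^*|\ln(6/\epsilon)\rceil$. Lemma~\ref{lem:search} bounds the size of $S=A_{\bar t}\cup B_{\bar t}$ by $2J$. Since $S\supseteq A_{\bar t}$, its trending time for the threshold $(1-\epsilon)\phi$ is at most $\bar t$; this is trivial if $\bar t=T$. Its final spread is therefore at least $\sigma_{h(\bar t)}(B_{\bar t})\ge(1-\epsilon)\eta$. Lastly, $J\le|S^*|\ln(6e/\epsilon)$ and $6e<17$.
\end{proof}

With the $\gamma_j$ of \cite{pan}, the running time is polynomial in $n$, $m$, $1/\epsilon$ and $\ln(1/\delta)$, counting each random draw as one step. Binary search replaces $m$ by $\ln m$.

\textbf{The closing refinement.}
In \cite{pan}, FAST finally computes a set $S'$ for both thresholds at $\bar t$ jointly. The analysis there uses that the joint solution is no larger than the two separate ones together. This holds for exact optima but is not guaranteed for computed sets, so the step needs a guard if it is kept. Accept $S'$ only if $|S'|<|S|$ and, for each target $(x,\beta)$ at $\bar t$, it covers at least $(1-\alpha)\beta N$ of $N=\lceil2\gamma_1/\beta\rceil$ fresh samples. By \eqref{eq:up} below with $\lambda=2\alpha$, a set with $\sigma_x(S')<(1-\epsilon)\beta$ passes with probability at most $e^{-2\alpha^2\gamma_1}\le\xi$. As $(2m-1)2n^2\xi+2\xi\le\delta$, Theorem~\ref{thm:main} holds unchanged.

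\section{Sensitivity to the Shortfall}\label{sc:eps}
\subsection{A Condition on $\epsilon$ Is Necessary}
For constant $\epsilon$, the condition $n\ge17/\epsilon$ excludes only networks of bounded size. At the value $\epsilon=0.1$ used in \cite{pan}, it reads $n\ge170$. Without some such condition the ratio $2\ln n$ fails, even if all spreads are computed exactly.

To see this, let $4$ divide $n$, and split $V$ into two halves with one hub each. A hub has edges of probability $1$ to the rest of its half. Each non-hub has edges of probability $0.9$ to all other nodes. Let the delays be uniform on $[3,4]$, and take $T=4$, $r=5/4$, $\phi=1/n$ and $\eta=1$. Since $h(t)\in[4,5]$, influence travels exactly one hop, and the two hubs are feasible.

After $i\le n/4$ non-hubs are seeded, each other node is missed with probability $10^{-i}$. One more non-hub removes at least $9/10$ of the missing spread, while a hub removes at most $(n/2)/(n-i)\le2/3$ of it. So the first $n/4$ greedy choices are non-hubs, and they leave a missing spread of $\frac34 10^{-n/4}$. For $\epsilon=10^{-n}$, every $B_t$ has more than $n/4$ nodes, and the ratio exceeds $n/8$.

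\subsection{Removing the Shortfall}
For fixed thresholds below $1$, the extra-seed idea of \cite{zhang} gives exact feasibility with ratio $2\ln n+O(1)$.

\begin{corollary}
If $\phi,\eta\le1-\mu$ with $\mu>0$, then with probability at least $1-2\delta$ one can find a feasible set of size at most $2\lceil|S^*|\ln(12n/\mu)\rceil+2$, in time polynomial in $n$, $m$, $1/\mu$ and $\ln(1/\delta)$.
\end{corollary}
\begin{proof}
Let $S$ be the output of FAST for $\epsilon=\mu/(2n)$, and let $(x,\beta)$ be a target at $\bar t$. The proof of Theorem~\ref{thm:main} gives $\sigma_x(S)\ge\beta-\epsilon$. Since samples are nonempty, some node $w$ has
\[
\sigma_x(S\cup\{w\})\ge\sigma_x(S)+\frac{1-\sigma_x(S)}n\ge\beta-\epsilon+\frac\mu n=\beta+\epsilon.
\]
Estimate this spread for every $w$ from $N=\lceil2\epsilon^{-2}\ln(4n/\delta)\rceil$ fresh samples. By Hoeffding's inequality \cite{hoeffding}, each estimate errs by more than $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/2}\le\delta/(2n)$. If none does, the node with the best estimate raises $\sigma_x$ to at least $\beta$. Add such a node for each of the at most two targets.
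\end{proof}

\section{Conclusion and Future Works}\label{sc:end}
The ratio of FAST follows from the fact that an optimal seed set meets one of the two thresholds at every speed-up time. Like the original analysis, ours triggers the speed-up by the expected influence. It says nothing about a trigger based on the realized number of influenced nodes. In that model the trending time of $S^*$ is random, so no single $t^*$ is available for \eqref{eq:key}, and we leave its approximability open.

\appendix[The Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:search}]
No time is evaluated twice, so the search stops after at most $m$ evaluations. Suppose that $H'\ge2J+1$ at every evaluated time when it stops. By \eqref{eq:side}, $t^*$ was not evaluated. It therefore lies inside a gap $[t_1,t_2]$, for which
\[
t_2-t_1\ge2\Delta\quad\text{and}\quad b:=a(t_1)+s(t_2)\le2J.
\]
The two differences in the definition of $L$ equal $H'(t_1)-b$ and $H'(t_2)-b$. Both are positive, so $L(t_2-t_1)$ is at least their sum. This says that $R\le b\le2J$.

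The gap $[t_1',t_2']$ selected last has the least score, so its numbers $L',R'$ satisfy $R'\le2J$ and
\[
L'(t_2'-t_1')=H'(t_1')+H'(t_2')-2R'\ge2.
\]
Hence the search did not stop, a contradiction.
\end{proof}

We use the Chernoff bound \cite[Ch.~4]{mu} in the following form. For a binomial $X$, $M>0$ and $0<\lambda<1$,
\begin{align}
\mathbb EX\le(1-\lambda)M&\ \Rightarrow\ \Pr[X\ge M]\le e^{-\lambda^2M/2},\label{eq:up}\\
\mathbb EX\ge M&\ \Rightarrow\ \Pr[X\le(1-\lambda)M]\le e^{-\lambda^2M/2}.\label{eq:low}
\end{align}
These follow from Markov's inequality and $\mathbb Ez^X\le e^{(z-1)\mathbb EX}$, with $z=1/(1-\lambda)$ and $z=1-\lambda$, respectively.

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Let $k=|K|\ge1$ and $J=\lceil k\ln(2/\alpha)\rceil$.

\textbf{Greedy steps.}
On any $N$ samples, the increments $c_{i+1}-c_i$ are nonincreasing and sum to $N$. Hence $c_1\ge N/n$, and the doubling ends once $N\ge n\gamma_j$, if not earlier. The $k$ nodes of $K$ cover at least $C(K)-c_i$ samples missed by $S_i$, so $c_{i+1}-c_i\ge(C(K)-c_i)/k$. Thus $C(K)-c_i\le(1-1/k)^iC(K)$, and
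\begin{equation}\label{eq:greedy}
c_i\ge(1-e^{-i/k})\,C(K)\qquad(0\le i\le n).
\end{equation}
Suppose that a round ends with $c_j<\theta$, and let $q$ be the first index with $c_q\ge\theta$, so that $j<q\le n$. As the increments are nonincreasing,
\[
0<\theta-c_j\le c_q-c_j\le(q-j)g.
\]
So $g>0$, and the next budget lies in $(j,q]$. In particular, there are at most $n$ rounds.

\textbf{Sampling.}
Only the $n^2$ pairs $(j,N)$ with $1\le j\le n$ and $N=2^i\gamma_j$, $0\le i<n$, can occur. Draw a sequence of samples for each $j$ in advance. For a fixed pair, put $\theta=(1-\alpha)\beta N$ and $M=\max\{\gamma_j,\theta\}$, and consider two events on the first $N$ samples of sequence $j$:
\begin{enumerate}
\item[(a)] some set $S$ of size $j$ has $\sigma_x(S)<(1-3\alpha)\beta$ and $C(S)\ge M$;
\item[(b)] $\beta N\ge\gamma_j$ and $C(K)\le(1-\alpha/2)\beta N$.
\end{enumerate}
If $\sigma_x(S)<(1-3\alpha)\beta$, then $\mathbb EC(S)\le(1-2\alpha)\theta\le(1-2\alpha)M$. By \eqref{eq:up} and \eqref{eq:gamma}, event (a) has probability at most $\binom nj e^{-2\alpha^2\gamma_j}\le\xi$. By \eqref{eq:low} and \eqref{eq:gamma}, event (b) has probability at most $e^{-\alpha^2\gamma_j/8}\le\xi$. With probability at least $1-2n^2\xi$, neither occurs for any pair. Assume this.

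\textbf{The output.}
The returned set has passed the tests of lines 4 and 7, so it covers at least $M$ samples. Since (a) fails, its spread is at least $(1-3\alpha)\beta$.

For the size bound we may assume $J\le n$. A round that does not return has $\gamma_j\le c_j<\theta<\beta N$. Since (b) fails, \eqref{eq:greedy} gives
\[
c_J\ge(1-\alpha/2)^2\beta N\ge\theta .
\]
Thus $q\le J$, and the next budget is at most $J$. The first budget is $1\le J$, so the output has at most $J$ nodes.
\end{proof}

\end{document}
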